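# Penalizing Mutual Information with Continuous Treatments: Sphere Packing Limits and a Sharp Consistency Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mutual Information Treatment Network (MitNet) estimates heterogeneous treatment effects (HTE) by minimizing the factual error plus $\alpha$ times the mutual information between a representation and the treatment. We ask what its global minimizers discard when the treatment is a dose in $\mathbb R^k$, equal to a recommended dose plus Gaussian noise of small scale $\sigma$. When the recommendation is determined by the unit's response curve, we find the least mutual information compatible with a superpolynomially small factual error $\varepsilon$, up to $o(1)$. Over a wide range it is $\frac k2\log\log(1/\varepsilon)$ plus a constant given by the optimal sphere packing density of $\mathbb R^k$, whatever the original selection bias. We also prove that MitNet passes from exact recovery to inconsistency at $\alpha=\exp(-(D^2/8+o(1))/\sigma^2)$, where $D$ is the diameter of the range of recommendations. For $\alpha\ge\exp(-o(\sigma^{-2}))$ and any bounded outcome function, it loses all heterogeneity explained by the recommendation. The cause is an erasure inequality that holds on every treatment space.

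## 1. Introduction

In observational studies, the treatment that a unit receives depends on its covariates. A common response is to predict outcomes from a representation in which this dependence has been reduced (Shalit et al., 2017). Guo et al. (2023) carried this approach to general treatment spaces by measuring the dependence with mutual information. With $\pi$ the treated fraction and $B$ a bound on the outcomes, they state the bound

$$\epsilon_{\rm PEHE}[\phi,g]\le\frac1{\pi(1-\pi)}\Big(4B^2\sqrt{2I(\phi(X);T)}+\epsilon_{\rm F}[\phi,g]\Big),\tag{1}$$

and train MitNet to minimize $\epsilon_{\rm F}+\alpha I(\phi(X);T)$. They also ask how far the penalty can be driven down. Among representations that keep all information about the potential outcomes $\mathbf Y$, they identify the floor $I(\mathbf Y;T)$, at which only features irrelevant to the outcomes have been removed.

The objective, however, does not require this information to be kept. It only requires that $g(\phi(X),T)$ be accurate, and a continuous treatment tells the predictor a great deal about the unit. This raises a question: *how much mutual information can be removed at almost no factual cost, and how small must $\alpha$ be to keep MitNet from removing it?*

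Strong balancing is known to discard confounders (Johansson et al., 2019; Melnychuk et al., 2024; 2026). To our knowledge, neither the attainable information nor the critical weight has been determined. Our contributions are as follows:

- We compute the least mutual information at a given small factual error, and show that MitNet attains it. The answer is a form of graph entropy, whose fine-scale limit is governed by sphere packing (Section 3).
- We prove that, on any treatment space, MitNet erases the features that can be read reliably from the treatment. For doses, this yields a sharp threshold for consistency, which is doubly exponentially small in $I(X;T)$ (Section 4).

## 2. Preliminaries

Let $X\in\mathbb R^d$ be the covariates, $T$ the treatment, and $m(x,t)=\mathbb E[Y_t\mid X=x]$. We assume ignorability and $|m|\le B$. All spaces are standard Borel and logarithms are natural. We write $I$, $H$, $h$ and $h_b$ for mutual information and for Shannon, differential and binary entropy.

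**Definition 2.1.** A *representation* $Z$ is a random variable generated from $X$ and independent randomness. A *predictor* is a measurable function $g(z,t)$ with $|g|\le B$. With $\bar T$ an independent copy of $T$, let

$$\epsilon_{\rm F}[Z,g]=\mathbb E\big(g(Z,T)-m(X,T)\big)^2,\qquad \epsilon_{\rm PEHE}[Z,g]=\mathbb E\big(g(Z,\bar T)-m(X,\bar T)\big)^2 .$$

**Definition 2.2.** For $\alpha>0$, the population objective of MitNet is

$$L_\alpha[Z,g]=\epsilon_{\rm F}[Z,g]+\alpha I(Z;T).$$

A pair is a *$\zeta$-minimizer* if $L_\alpha[Z,g]\le\inf L_\alpha+\alpha\zeta$. In limit statements, *near-minimizers* are $\zeta$-minimizers with $\zeta\to0$.

*Remark 2.3.* Suppose that a random fraction $1-\pi$ of the units is untreated, with $m=g=0$ for that arm. Then $\epsilon_{\rm PEHE}$ is the generalized PEHE of Guo et al. (2023), and their objective is $\pi L_\alpha$. Without a control arm, $\epsilon_{\rm PEHE}$ is the integrated squared error of the individual response curves. Section 4.3 treats a control arm with an arbitrary baseline.

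**Assumption 2.4.** (*Dose Model*) The treatment is $T=S+\sigma N$. Here $S=s(X)\in\mathbb R^k$ is the *recommended dose*, and $N$ is standard Gaussian and independent of $X$. The variable $S$ takes values in a convex body $\Omega$ of diameter $D$, on which its density $p$ is bounded away from $0$ and $\infty$.

Limits are taken as $\sigma\to0$, with $s$, $m$ and the law of $X$ fixed. Overlap holds for every $\sigma>0$. We have $h(T)\ge h(S)$, and lower semicontinuity of the divergence from a standard Gaussian gives $\limsup h(T)\le h(S)$. Hence

$$I(X;T)=h(S)-\tfrac k2\log(2\pi e\sigma^2)+o(1).\tag{2}$$

Some results also need the response curve to determine the recommendation.

**Assumption 2.5.** (*Selection on Outcomes*) There is $\kappa>0$ with the following property. For all $x,x'$ and $r\in(0,1]$, the average of $(m(x,t)-m(x',t))^2$ over the ball of radius $r$ centered at $(s(x)+s(x'))/2$ is at least $\kappa r^2|s(x)-s(x')|^2$.

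*Remark 2.6.* Suppose each unit is recommended its best dose, with $m(x,t)=a(x)-\frac12|t-s(x)|^2$ within distance $1$ of $\Omega$. Then the assumption holds for any bounded $a$, with $\kappa=1/(k+2)$. It also holds if $k=1$ and $m(x,t)=f(s(x),t)$ with $\partial_sf\ge\sqrt\kappa$.

Randomized representations are only a convenience. In the dose model, deterministic ReLU networks of unrestricted size have the same infimum (Appendix A.9), so our results apply to their near-minimizers.

## 3. Mutual Information Limits for HTE

Suppose $Z$ reveals a list of well-separated candidates for $S$. The observed dose then picks out the right one, so the factual error is tiny, although $Z$ alone does not determine $S$. The following quantity measures how much can be hidden in this way. A set is *$\Delta$-separated* if its pairwise distances are at least $\Delta$.

**Definition 3.1.** The *packing entropy* is $G(\Delta)=\sup H(S\mid W)$. The supremum is over all $W$ such that the conditional law of $S$ given $W$ is almost surely carried by a $\Delta$-separated set.

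For discrete $S$, this would be $H(S)$ minus Körner's (1973) entropy of the graph joining points at distance less than $\Delta$. Our first theorem shows that no representation does better than such lists.

**Theorem 3.2** (Least Mutual Information)**.** *Under Assumptions 2.4 and 2.5, let $\log(1/\varepsilon)/\log(1/\sigma)\to\infty$ and put $\Delta_\varepsilon=\sigma\sqrt{8\log(1/\varepsilon)}$. Then*

$$\inf\{I(Z;T):\epsilon_{\rm F}[Z,g]\le\varepsilon\}=I(X;T)-G(\Delta_\varepsilon)+o(1).\tag{3}$$

*For near-minimizers of $L_\alpha$ with $\alpha=\varepsilon$, the information $I(Z;T)$ also equals the right-hand side of (3).*

*Proof.* See Appendix A.2. □

*Remark 3.3.* The inequality "$\le$" in (3) holds for every bounded $m$ and every $0<\varepsilon\le\sigma$. Assumption 2.5 and the superpolynomial decay of $\varepsilon$ are used only for the converse.

**Proposition 3.4** (Packing Entropy)**.** *Let $\theta_k$ be the optimal sphere packing density of $\mathbb R^k$ and $\omega_k$ the volume of the unit ball. Under Assumption 2.4:*

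*(a) $G(\Delta)>0$ if and only if $\Delta<D$.*

*(b) $G(\Delta)=h(S)+\log\dfrac{\theta_k}{\omega_k(\Delta/2)^k}+o(1)$ as $\Delta\to0$.*

*(c) $\sup_{\Delta>0}|G(\lambda\Delta)-G(\Delta)|\to0$ as $\lambda\to1$.*

*Proof.* See Appendix A.3. □

Substitute (2), part (b) and $\omega_k=\pi^{k/2}/\Gamma(1+k/2)$ into (3). Both $h(S)$ and $\sigma$ cancel.

**Corollary 3.5** (Sphere Packing Law)**.** *In Theorem 3.2, suppose also that $\sigma^2\log(1/\varepsilon)\to0$. Then the least mutual information is*

$$\frac k2\log\log\frac1\varepsilon-\frac k2-\log\Gamma\Big(1+\frac k2\Big)-\log\theta_k+o(1).$$

*Remark 3.6.* At exactly zero factual error nothing can be removed (Lemma A.2), and the information is $k\log(1/\sigma)+O(1)$. By Remark 3.3, an error of $\sigma^{100}$ already brings it down to at most $\frac k2\log\log(1/\sigma)+O(1)$. Whenever a lattice attains $\theta_k$, reducing $S$ modulo that lattice is asymptotically optimal. For eight simultaneous doses, one can use $E_8$ (Viazovska, 2017).

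## 4. Minimizers of Mutual Information Treatment Networks

We now study what this removal does to HTE estimation.

### 4.1. MitNet with General Treatments

The next result is non-asymptotic and uses neither assumption. It concerns a feature $C$ that can be guessed from the treatment, except on a set of units labeled $C=0$.

**Theorem 4.1** (Erasure Inequality)**.** *Let $C\in\{0,1,\dots,J\}$ be a function of $X$, and let $F=\mathbf 1\{C\ne0\}$. For a map $\hat c$ from treatments to $\{1,\dots,J\}$, put $\delta=\mathbb P[C\neq0,\ \hat c(T)\ne C]$. Then every $\zeta$-minimizer satisfies*

$$I(Z;C)\le H(F)+h_b(\delta)+\delta\log J+\frac{4B^2\delta}{\alpha}+\zeta .$$

*Proof.* See Appendix A.4. □

The outcome function enters only through $B$. A feature is therefore erased however important it is for the outcomes.

### 4.2. MitNet with Continuous Doses

**Theorem 4.2** (Loss of Heterogeneity)**.** *Under Assumption 2.4, let $\alpha\ge\exp(-o(\sigma^{-2}))$ and let $(Z,g)$ be near-minimizers.*

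*(a) No predictor built on $Z$ recovers the heterogeneity explained by $S$:*

$$\liminf\ \inf_{g'}\epsilon_{\rm PEHE}[Z,g']\ \ge\int\operatorname{Var}\big(\mathbb E[m(X,t)\mid S]\big)\,p(t)\,dt .$$

*(b) Suppose $m(x,t)=f(s(x),t)$ with $f$ continuous. Let $g_Z(z,t)=\mathbb E[m(X,T)\mid Z=z,T=t]$ be the best factual predictor, and let $m_{\rm naive}(t)=\mathbb E[m(X,T)\mid T=t]$ be the unadjusted regression. Then*

$$\mathbb E\big(g_Z(Z,\bar T)-m_{\rm naive}(\bar T)\big)^2\to0 .$$

*Proof.* See Appendix A.5. □

**Theorem 4.3** (Sharp Threshold)**.** *Let Assumptions 2.4 and 2.5 hold.*

*(a) There is $c_0=c_0(k,\kappa,D)>0$ such that, if $\sigma\le1$ and $\alpha<c_0\sigma^{k+6}e^{-D^2/(8\sigma^2)}$, then $L_\alpha$ attains its minimum and every minimizer has $\epsilon_{\rm PEHE}=0$.*

*(b) If $\limsup\sigma^2\log(1/\alpha)<D^2/8$, then near-minimizers satisfy $\liminf\inf_{g'}\epsilon_{\rm PEHE}[Z,g']>0$.*

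*Proof.* See Appendix A.6. □

*Remark 4.4.* For Lipschitz $f$, dropping the covariates altogether costs a factual error of $O(\sigma^2)$, which might suggest a threshold near $\alpha=\sigma^2$. By (2), the true threshold is $\exp(-\Theta(e^{2I(X;T)/k}))$.

### 4.3. MitNet with a Control Arm

Now let the treatment $T^{\rm c}$ be the control $\varnothing$ with probability $1-\pi\in(0,1)$, independently of $(X,N)$, and the dose $T$ otherwise. Put $b=m(X,\varnothing)$ and $\tau(x,t)=m(x,t)-m(x,\varnothing)$. The objective uses $T^{\rm c}$ in place of $T$, and the generalized PEHE is

$$\epsilon_{\rm PEHE}=\mathbb E\big(g(Z,\bar T)-g(Z,\varnothing)-\tau(X,\bar T)\big)^2 .$$

We consider the case complementary to Assumption 2.5, in which the response curve carries only finite information about $S$.

**Theorem 4.5** (Only the Baseline Survives)**.** *Under Assumption 2.4, suppose that $m(X,\cdot)$ depends on $X$ only through a statistic $M$ with $I(M;S)<\infty$. Let $\alpha\to0$ and $\sigma^2\log(1/\alpha)\to0$. Then near-minimizers satisfy $\epsilon_{\rm F}\to0$, $I(Z;T^{\rm c})\to\pi I(b;S)$, and*

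$$\liminf\epsilon_{\rm PEHE}\ge\int\mathbb E\big(\mathbb E[\tau(X,t)\mid S,b]-\mathbb E[\tau(X,t)\mid b]\big)^2p(t)\,dt .$$

*Proof.* See Appendix A.7. □

*Remark 4.6.* The floor is thus set by the baseline alone. If $b$ is independent of $S$ and the integral is positive, the right-hand side of (1) tends to zero along near-minimizers while the left-hand side does not. So (1) needs a further hypothesis, such as injectivity of $\phi$. Bounds of this type are known to fail for non-invertible maps (Johansson et al., 2019). Here the objective itself selects the failure, even for superpolynomially small $\alpha$. The bound of Guo et al. (2023) in terms of $I(X;T)$ is unaffected.

## 5. Worked Example

Let $X=S$ be uniform on $[0,1]$, and let $m(x,t)=xt$, with $t$ clipped to $[-1,2]$. Assumption 2.5 holds with $\kappa=1/3$. For $\frac1{n+1}<\Delta\le\frac1n$, Appendix A.8 shows that

$$G(\Delta)=w\log(n+1)+(1-w)\log n,\qquad w=(n+1)(1-n\Delta).\tag{4}$$

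With Theorem 3.2, this describes the whole transition. In the regime of Theorem 4.2, every predictor on the learned representation has limiting PEHE at least $1/36$. The best factual predictor assigns every unit the parabola $t^2$, although each true curve is a straight line on the dose range.

For a finite instance take $\sigma=0.01$. This is the noise level in the simulation of Guo et al. (2023), whose recommended doses also range over $[0,1]$, though their design differs in other respects. The exponent $D^2/(8\sigma^2)$ is then $1250$.

Consider $Z=S\bmod\frac15$, decoded to the candidate nearest to $T$. Decoding fails only if $|N|\ge10$, so $\epsilon_{\rm F}<10^{-22}$. The mutual information falls by more than $1.6$ nats. For every $\alpha\ge10^{-22}$, this pair therefore has a lower objective than any pair that predicts the true curves. Yet $Z$ leaves $96\%$ of the variance of the slope $S$ unexplained.

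## 6. Related Work

**Mutual information penalties.** The objective is due to Guo et al. (2023). Related objectives appear in Kazemi & Ester (2024) and Tang et al. (2026). The latter assume that the learned representation remains sufficient for adjustment, a property that fails at the global optimum in the settings of Section 4. Liang et al. (2026) choose a balancing weight by optimizing an upper bound on the error.

**Bias from representations.** The closest causal work is by Melnychuk et al. (2024; 2026). They bound the confounding bias of a given representation, observe that a large weight can induce such bias, and argue that balancing relies on an additional inductive bias. We locate the critical weight exactly on the exponential scale and quantify the loss above it. Clivio et al. (2026) optimize overlap over scores that are constrained to remain deconfounding. MitNet has no such constraint.

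**Coding with side information.** Omitting what the decoder can infer is the binning idea of Slepian & Wolf (1973) and Wyner & Ziv (1976). Its lattice form is developed by Zamir et al. (2002). The closest coding result is that of Tandon et al. (2013), who show that the bin index of a long block has vanishing *per-letter* information about the side information. Theorem 3.2 concerns a single unit and unnormalized information, and it has a matching converse.

**Graph entropy and packing.** Graph entropy enters coding with side information through Orlitsky & Roche (2001). Packing density appears in the colouring of geometric graphs (McDiarmid & Müller, 2011), and Proposition 3.4(b) is an entropic analogue. Lemma A.1 is the standard product construction behind the functional representation lemma (El Gamal & Kim, 2011).

## 7. Discussion

**Optimization issues.** Our theorems concern the population objective, optimized to accuracy $o(\alpha)$, or exactly in Theorem 4.3(a). They do not contradict the empirical gains reported for MitNet. They show that, in the regimes above, a network that recovers the heterogeneity must stay away from the optimum, for example through limited capacity or early stopping.

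**Scope.** Apart from Theorem 4.1, we assume Gaussian dose noise. With a non-constant baseline, we have treated only $I(M;S)<\infty$ and have not located the threshold. A baseline that determines $S$ forces an accurate representation to keep it, so the answer there must depend on the joint law of $(b,S)$.

## 8. Conclusion

A predictor that sees a continuous treatment can use it to decode the representation. We computed how much mutual information this allows a representation to shed, and found the weight at which MitNet begins to shed it. The information lost is the heterogeneity associated with the choice of dose.

## A. Mathematical Proofs

### A.1. Auxiliary Lemmas

In the dose model, the chain rule shows that the removed information is

$$R(Z):=I(X;T)-I(Z;T)=I(X;T\mid Z)=I(S;T\mid Z).$$

A $\Delta$-separated subset of $\Omega$ has at most $n_\Delta=(1+2D/\Delta)^k$ points. For each $\eta>0$, Markov's inequality gives a constant $K_\eta$ such that

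$$\mathbb P[|N|\ge u]\le K_\eta\, e^{-u^2/(2(1+\eta))}.\tag{5}$$

**Lemma A.1** (Decoys)**.** *Let $C\in\{0,\dots,J\}$, let $F=\mathbf 1\{C\ne0\}$, and let $V$ be a random variable. If $C=0$, put $V^*=(0,V)$. Otherwise put $V^*=(1,V_1,\dots,V_J)$, where $V_C=V$ and the other $V_j$ are fresh independent draws from the law of $V$ given $C=j$. Indices of probability zero receive a dummy value. Then $I(V^*;C\mid F)=0$. Moreover, $I(V^*;U\mid C)=I(V;U\mid C)$ for every previously defined variable $U$.*

*Proof.* Given $C=j\ge1$, the law of $(V_1,\dots,V_J)$ is the product of the $J$ conditional laws, which does not depend on $j$. Given $C$, the variable $V^*$ consists of $V$ and independent noise. □

**Lemma A.2** (Confusable Pairs)**.** *Let Assumptions 2.4 and 2.5 hold and let $\sigma\le1$. Let $X'$ be a conditionally independent copy of $X$ given $Z$, and put $S'=s(X')$ and $\rho=|S-S'|$. There is $c=c(k,\kappa,D)>0$ such that*

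$$\epsilon_{\rm F}[Z,g]\ \ge\ c\,\sigma^{k+4}\,\mathbb E\big[\rho^2e^{-\rho^2/(8\sigma^2)}\big].$$

*Proof.* Let $e_x$ be the density of $T$ given $X=x$. Insert $g(Z,t)$ between $m(X,t)$ and $m(X',t)$, and use $(a-a')^2\le2a^2+2a'^2$. This gives

$$\mathbb E\int\min(e_X(t),e_{X'}(t))\,\big(m(X,t)-m(X',t)\big)^2dt\le4\epsilon_{\rm F}.$$

Restrict the integral to the ball of radius $\sigma^2$ centered at $(S+S')/2$. There the minimum is at least

$$(2\pi\sigma^2)^{-k/2}e^{-(\rho/2+\sigma^2)^2/(2\sigma^2)}\ \ge\ (2\pi\sigma^2)^{-k/2}e^{-(D+1)/2}e^{-\rho^2/(8\sigma^2)}.$$

By Assumption 2.5, the squared difference integrates over that ball to at least $\omega_k\sigma^{2k}\kappa\sigma^4\rho^2$. □

**Lemma A.3** (Unexplained Variation)**.** *Let $u=u(X)$ and $v=v(Z)$ be bounded by $2B$ in absolute value. Let $A,A'$ be finite-valued functions of $X$, and put $\psi=\mathbb E[u\mid A,A']-\mathbb E[u\mid A']$. Then*

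$$\mathbb E(u-v)^2\ge\mathbb E\psi^2-16B^2\sqrt{2I(Z;A\mid A')}.$$

*Proof.* We have $(u-v)^2\ge2(u-v)\psi-\psi^2$ and $\mathbb E[u\psi]=\mathbb E\psi^2$. Given $A'$, the variable $\psi$ is a centered function of $A$, and $|v\psi|\le8B^2$. The Pinsker and Jensen inequalities give $|\mathbb E[v\psi]|\le8B^2\sqrt{2I(Z;A\mid A')}$. □

### A.2. Proof of Theorem 3.2

Fix $\eta\in(0,\frac12)$. We use Proposition 3.4(c), which is proved independently in Appendix A.3.

**Achievability.** Put $\Delta'=(1+\eta)\Delta_\varepsilon$, and choose $W$ admissible for $G(\Delta')$ with $H(S\mid W)\ge G(\Delta')-\sigma$. By the transfer theorem (Kallenberg, 2002), we can write $X=\xi(S,U)$, where $U$ is generated from $X$ and is independent of $S$. Generate $W$ from $S$ with fresh randomness, and put $Z=(W,U)$. Then $U$ is independent of $(S,W,T)$.

Let $\hat s(W,t)$ be the atom nearest to $t$ of the law of $S$ given $W$, and put $g(Z,t)=m(\xi(\hat s(W,t),U),t)$. By (5),

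$$\delta:=\mathbb P[\hat s(W,T)\ne S]\le\mathbb P[\sigma|N|\ge\Delta'/2]\le K_\eta\varepsilon^{1+\eta}.$$

Since $\varepsilon\le\sigma$ and $\log n_{\Delta'}=O(\log(1/\sigma))$, Fano's inequality gives

$$\epsilon_{\rm F}\le4B^2\delta=o(\varepsilon),\qquad R(Z)\ge H(S\mid W)-h_b(\delta)-\delta\log n_{\Delta'}\ge G(\Delta')-o(1).\tag{6}$$

**Converse.** Let $\epsilon_{\rm F}[Z,g]\le\varepsilon$ and put $\Delta_1=(1-\eta)\Delta_\varepsilon$. By Lemma A.2,

$$\mathbb P[\sigma^2\le\rho\le\Delta_1]\le\frac{\varepsilon^{1-(1-\eta)^2}}{c\,\sigma^{k+8}},\tag{7}$$

which is eventually smaller than any fixed power of $\sigma$.

*Step 1: the posterior lies near a separated set.* Partition $\Omega$ into $n=O(\sigma^{-2k})$ cells of diameter at most $\sigma^2$, and fix a point $y_j$ in cell $j$. Given $Z=z$, call a cell *heavy* if its conditional probability is at least $\sigma/n$. The other cells have total conditional probability at most $\sigma$. Call $z$ *good* if

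$$\mathbb P[\sigma^2\le\rho\le\Delta_1\mid Z=z]<(\sigma/n)^2 .$$

By (7) and Markov's inequality, $Z$ is good with probability at least $1-\sigma$ for small $\sigma$.

If $z$ is good, no two heavy cells satisfy $3\sigma^2\le|y_i-y_j|\le\Delta_1-2\sigma^2$, since that pair alone would violate the definition. Greedily choose a maximal set $P_z$ of heavy indices whose points are more than $\Delta_1-2\sigma^2$ apart. The point of every heavy cell is then within $3\sigma^2$ of some $y_j$ with $j\in P_z$.

If $Z$ is good and $S$ lies in a heavy cell, let $C$ be the least $j\in P_Z$ with $|S-y_j|\le4\sigma^2$. Otherwise let $C=0$. Thus $\mathbb P[C=0]\le2\sigma$. Put $F=\mathbf 1\{C\neq0\}$.

*Step 2: only $C$ contributes to the removed information.* The noise $N$ is independent of $(S,Z,C)$, so the Gaussian capacity bound gives

$$I(S;T\mid Z,C)\le\frac{(4\sigma^2)^2}{2\sigma^2}+2\sigma\cdot\frac k2\log\Big(1+\frac{D^2}{\sigma^2}\Big)=o(1).$$

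Hence $R(Z)\le H(C\mid Z)+o(1)\le H(C\mid Z,F)+o(1)$.

*Step 3: passing to an exact packing.* Apply Lemma A.1 to $V=S$, conditionally on $Z$, and put $W=(Z,S^*)$. If $F=0$, then $W$ determines $S$. If $F=1$, then $S$ is one of the non-dummy entries $S_j$. These are pairwise at least $\Delta_1-10\sigma^2\ge(1-2\eta)\Delta_\varepsilon$ apart for small $\sigma$. Moreover,

$$H(S\mid W)=H(C\mid W)=H(C\mid Z,F).$$

Therefore, uniformly in $(Z,g)$,

$$R(Z)\le G((1-2\eta)\Delta_\varepsilon)+o(1).\tag{8}$$

Combine (6) and (8), and let $\eta\to0$ using Proposition 3.4(c). This proves (3).

**Near-minimizers.** We have $L_\alpha=\alpha I(X;T)+\epsilon_{\rm F}-\alpha R(Z)$. Comparison with the pair in (6) gives

$$R(Z)\ge G((1+\eta)\Delta_\alpha)-o(1).$$

Comparison with $(X,m)$ gives $\epsilon_{\rm F}\le\alpha(I(X;T)+\zeta)\le\alpha/\sigma$ for small $\sigma$. So (8) applies with $\varepsilon=\alpha/\sigma$. Since $\Delta_{\alpha/\sigma}/\Delta_\alpha\to1$, Proposition 3.4(c) yields $R(Z)=G(\Delta_\alpha)+o(1)$. □

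### A.3. Proof of Proposition 3.4

**(a)** Two points of $\Omega$ at distance at least $D$ both lie on its boundary, which is a null set. So $G(\Delta)=0$ for $\Delta\ge D$. If $\Delta<D$, choose two balls in $\Omega$ at distance at least $\Delta$. Let $C\in\{1,2\}$ indicate the ball containing $S$, with $C=0$ elsewhere. By Lemma A.1, $W=S^*$ gives $H(S\mid W)=H(C\mid F)>0$.

**(b)** Put $\varrho=\theta_k/(\omega_k(\Delta/2)^k)$. The largest $\Delta$-separated subset of a cube of side $\ell$ has between $\varrho\ell^k$ and $\varrho(\ell+\Delta)^k$ points. The lower bound follows by averaging over translates of an optimal packing, and the upper bound by repeating the subset periodically.

Let $A$ be the dyadic cube of side $\ell$ containing $S$. Every admissible $W$ satisfies

$$H(S\mid W)\le H(A)+\log\big(\varrho(\ell+\Delta)^k\big).$$

The quantity $H(A)+k\log\ell$ is the differential entropy of the cube averages of $p$. By bounded convergence it tends to $h(S)$ as $\ell\to0$. Letting $\Delta\to0$ and then $\ell\to0$ gives the upper bound.

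For the lower bound, take a $\Delta$-separated set $\{a_1,\dots,a_n\}\subset[0,\ell]^k$ with $n\ge\varrho\ell^k$. With $\Lambda=(\ell+\Delta)\mathbb Z^k$, the set $P=\{a_i\}+\Lambda$ is $\Delta$-separated. Let $W=(S-a_i)\bmod\Lambda$ for an independent uniform index $i$. Its density is $q(w)=\frac1n\sum_{y\in w+P}p(y)$. Given $W=w$, the point $y\in w+P$ has probability $p(y)/(nq(w))$. Hence

$$H(S\mid W)=h(S)+\log n-h(W)\ge h(S)+\log\frac{\varrho\ell^k}{(\ell+\Delta)^k}.$$

Letting $\ell\to\infty$ gives $G(\Delta)\ge h(S)+\log\varrho$.

**(c)** The function $G$ is non-increasing, and it suffices to consider $\lambda\downarrow1$. Let $\beta$ be the total variation distance between the laws of $S$ and $\lambda S$. Dilation is continuous in $L^1$, so $\beta\to0$.

Take $W$ admissible for $G(\Delta)$. Couple a copy $\tilde S$ of $S$ so that $E=\mathbf 1\{\tilde S=\lambda S\}$ has mean $1-\beta$. Put $\tilde W=(1,W)$ if $E=1$, and $\tilde W=(0,\tilde S)$ otherwise. The pair $(\tilde S,\tilde W)$ is admissible for $G(\lambda\Delta)$, and

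$$H(\tilde S\mid\tilde W)\ge H(S\mid W,E)-\beta\log n_\Delta\ge H(S\mid W)-h_b(\beta)-\beta\log n_\Delta .$$

This proves uniform convergence on $\Delta\ge\Delta_0$ for each $\Delta_0>0$. For $\Delta\le\Delta_0$ and $\lambda\le2$, part (b) bounds the difference by $k\log\lambda$ plus a term that vanishes with $\Delta_0$. □

### A.4. Proof of Theorem 4.1

The infimum of $L_\alpha$ is finite, so $I(Z;T)<\infty$. Form $Z^*$ as in Lemma A.1. It is a representation because $C$ is a function of $X$. Let its predictor be $g(Z,t)$ when $F=0$, and $g(Z_{\hat c(t)},t)$ when $F=1$. The factual prediction changes with probability at most $\delta$, so $\epsilon_{\rm F}$ grows by at most $4B^2\delta$.

By Lemma A.1 and the chain rule,

$$\begin{aligned}I(Z^*;T)&\le I(F;T)+I(Z^*;C,T\mid F)\\&=I(F;T)+I(Z;T\mid C)\\&=I(F;T)+I(Z;T)+I(C;T\mid Z)-I(C;T)\\&\le I(Z;T)+H(C\mid Z)-I(C;T\mid F).\end{aligned}$$

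Since $(Z,g)$ is a $\zeta$-minimizer, it follows that

$$H(C\mid Z)\ge I(C;T\mid F)-4B^2\delta/\alpha-\zeta .$$

Fano's inequality for the estimator $F\cdot\hat c(T)$ gives

$$I(C;T\mid F)\ge H(C)-H(F)-h_b(\delta)-\delta\log J.$$

Substituting these into $I(Z;C)=H(C)-H(C\mid Z)$ completes the proof. □

### A.5. Proof of Theorem 4.2

Fix a dyadic side length $\ell$ and $\gamma>0$. Let $A\in\{1,\dots,J\}$ index the cube containing $S$, among the cubes of positive probability. Let $C=A$ if $S$ is farther than $\gamma$ from the boundary of its cube, and $C=0$ otherwise. Put $\beta=\mathbb P[C=0]$, so that $\beta\to0$ as $\gamma\to0$.

Let $\hat c(t)$ be the cube containing $t$, defined arbitrarily outside the $J$ cubes. Then $\delta\le\mathbb P[\sigma|N|\ge\gamma]$. By (5), both $\delta$ and $\delta/\alpha$ tend to zero. Theorem 4.1 gives

$$I(Z;A)\le I(Z;C)+H(A\mid C)\le h_b(\beta)+\beta\log J+o(1).$$

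Since $\gamma$ is arbitrary, $I(Z;A)\to0$.

**(a)** Apply Lemma A.3 with $u=m(X,t)$, $v=g'(Z,t)$ and constant $A'$. Integrate over the law of $T$, which converges to that of $S$ in total variation. This gives the claim with $A$ in place of $S$. Now let $\ell\to0$ and use martingale convergence.

**(b)** Put $c_1=\frac12\min_a\mathbb P[A=a]$. By Pinsker's inequality, with probability tending to one, $\mathbb P[A=a\mid Z]\ge c_1$ for all $a$. On this event, Bayes' formula gives, for almost every $t\in\Omega$,

$$\mathbb P\big[|S-t|>2\sqrt k\,\ell\ \big|\ Z,\ T=t\big]\le c_1^{-1}e^{-3k\ell^2/(2\sigma^2)}\to0 .$$

The function $f$ is uniformly continuous on $\Omega\times\Omega$, the length $\ell$ is arbitrary, and $\mathbb P[\bar T\in\Omega]\to1$. Hence $g_Z(Z,\bar T)-f(\bar T,\bar T)\to0$ in probability. The same argument applies to a constant representation, whose best predictor is $m_{\rm naive}$. Boundedness gives convergence in mean square. □

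### A.6. Proof of Theorem 4.3

**(a)** Put $c_0=4c$ and $\alpha_0=c_0\sigma^{k+6}e^{-D^2/(8\sigma^2)}$. The Gaussian capacity bound and Lemma A.2 give

$$R(Z)\le\frac{\mathbb E|S-\mathbb E[S\mid Z]|^2}{2\sigma^2}=\frac{\mathbb E\rho^2}{4\sigma^2}\le\frac{\epsilon_{\rm F}}{\alpha_0}.$$

Hence $L_\alpha[Z,g]-L_\alpha[X,m]\ge(1-\alpha/\alpha_0)\,\epsilon_{\rm F}[Z,g]$. So $(X,m)$ is a minimizer, and every minimizer has $\epsilon_{\rm F}=0$. Gaussian densities are positive, so $\epsilon_{\rm PEHE}=0$ as well.

**(b)** Choose two balls in $\Omega$ whose distance $\Delta>0$ satisfies $\Delta^2/8>\limsup\sigma^2\log(1/\alpha)$. Let $C\in\{1,2\}$ indicate the ball containing $S$, with $C=0$ elsewhere, and let $\hat c(t)$ be the ball nearer to $t$. Then $\delta\le\mathbb P[\sigma|N|\ge\Delta/2]$. By (5) with small $\eta$, both $\delta$ and $\delta/\alpha$ tend to zero. Theorem 4.1 gives

$$\liminf H(C\mid Z)\ge H(C\mid F)>0.\tag{9}$$

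Suppose that $\epsilon_{\rm PEHE}[Z,g']\to0$ along a subsequence. With $X'$ as in Lemma A.2,

$$\mathbb E\big(m(X,\bar T)-m(X',\bar T)\big)^2\le4\,\epsilon_{\rm PEHE}[Z,g']\to0 .$$

Let $\Omega_r$ be the convex set of points whose $r$-ball lies in $\Omega$. Fix $r\le1$. For small $\sigma$, the density of $T$ is at least $\frac12\inf_\Omega p$ on $\Omega_r$. If $S,S'\in\Omega_{2r}$, then the $r$-ball around their midpoint lies in $\Omega_r$. Assumption 2.5 therefore gives

$$\mathbb E\big[\rho^2\,\mathbf 1\{S,S'\in\Omega_{2r}\}\big]\to0 .$$

As $r$ is arbitrary, $\rho\to0$ in probability. The boundaries of the two balls are null, so the label $C'$ of $S'$ satisfies $\mathbb P[C\ne C']\to0$. Data processing and Fano's inequality give $H(C\mid Z)\le H(C\mid C')\to0$, contradicting (9). □

### A.7. Proof of Theorem 4.5

Every representation has $I(Z;T^{\rm c})=\pi I(Z;T)$. Take $A,C,\beta,\hat c$ as in Appendix A.5.

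*A competitor.* Apply Lemma A.1 to $V=M$, conditionally on $b$, and put $Z'=(b,M^*)$. Predict $b$ under control. At dose $t$, evaluate the true curve indexed by $M$ if $F=0$, and by $M_{\hat c(t)}$ if $F=1$. The factual error is $o(\alpha)$.

Since $C$ is a function of $S$ and $b$ is a function of $M$,

$$\begin{aligned}I(Z';T)\le I(Z';S)&\le I(b;S)+h_b(\beta)+I(M;S\mid C,b),\\ I(M;S\mid C,b)\le I(M;S\mid C)&\le I(M;S)-I(M;A)+\beta\log J .\end{aligned}$$

We have $I(M;A)\uparrow I(M;S)<\infty$ as $\ell\to0$. Choosing first $\ell$ and then $\gamma$ small shows that $\inf L_\alpha\le\alpha(\pi I(b;S)+o(1))$. Near-minimizers therefore satisfy

$$\epsilon_{\rm F}\to0,\qquad\limsup I(Z;T)\le I(b;S).$$

*Consequences.* The control arm has positive probability, so $g(Z,\varnothing)-b\to0$ in mean square. Let $A'$ quantize $b$ with finitely many cut points, none of which is an atom. Fano's inequality gives $H(A'\mid Z)\to0$ and $H(A\mid T)\to0$. Hence

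$$I(A';A)+I(Z;A\mid A')=I(Z,A';A)\le I(Z;T)+o(1).$$

Refine both quantizers, using a dense set of cut points for $b$, so that $I(A';A)\uparrow I(b;S)$. It follows that $I(Z;T)\to I(b;S)$. For each fixed pair of quantizers we also obtain

$$\limsup I(Z;A\mid A')\le I(b;S)-I(A';A).$$

Apply Lemma A.3 with $u=\tau(X,t)$ and $v=g(Z,t)-g(Z,\varnothing)$, and integrate over the law of $T$. Let $\sigma\to0$, and then refine the quantizers. Martingale convergence gives the stated bound. □

### A.8. Proof of Equation (4)

For $y\in[0,1]$, let $\nu(y)\in\{n,n+1\}$ be the number of points of $y+\Delta\mathbb Z$ in $[0,1]$. It equals $n+1$ exactly on $\bigcup_{j=0}^n[j\Delta,\ j\Delta+1-n\Delta]$, a set of measure $w$.

A $\Delta$-separated set $P\subset[0,1]$ has at most $n+1$ points. If it has $n+1$, then all of them lie in that union. In either case $\sum_{y\in P}1/\nu(y)\le1$. Gibbs' inequality gives $H(S\mid W)\le\mathbb E\log\nu(S)$ for every admissible $W$, with equality for $W=S\bmod\Delta$. □

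### A.9. Reduction to Deterministic Networks

Fix $\sigma$ and a pair $(Z,g)$ in the dose model, with or without a control arm. Each of the following steps increases $\epsilon_{\rm F}$ and $I(Z;T)$ by an arbitrarily small amount.

*Finite range.* Let $(g_j)$ be dense among the functions bounded by $B$ in $L^2(\mu_T)$, where $\mu_T$ is the law of the treatment. Replace $Z$ by the index of the function nearest to $g(Z,\cdot)$ among the first $n$, and predict with that function. This cannot increase the information. As $n\to\infty$, the predictions converge in probability under the product law of $Z$ and $T$. By absolute continuity they also converge under the joint law, so $\epsilon_{\rm F}$ converges.

*Deterministic maps.* Put $q_j(x)=\mathbb P[Z=j\mid X=x]$, and take refining finite partitions that generate the Borel sets. The law $\mu_X$ is atomless because $S$ has a density. Each cell can thus be split into parts whose masses are the integrals of the $q_j$ over that cell. This defines maps $\phi_n$ with $\mathbf 1\{\phi_n=j\}\to q_j$ weak-$*$ in $L^\infty(\mu_X)$. Both $\epsilon_{\rm F}$ and $\mathbb P[Z=j\mid T=t]$ are integrals of the $q_j$ against fixed integrable functions, so they converge. By bounded convergence, so does $H(Z)-H(Z\mid T)$.

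*Networks.* For a finite-valued $\phi$, choose compact sets $E_j\subset\{\phi=j\}$ of total probability $1-\beta$, with $\beta$ small. There is a ReLU network $\tilde\phi$ equal to $j$ on each $E_j$: approximate a continuous interpolant within $\frac14$ on their union, and compose with a piecewise linear staircase. Conditioning on which $E_j$, if any, contains $X$ gives

$$I(\tilde\phi(X);T)\le I(\phi(X);T)+h_b(\beta)+\beta\cdot\tfrac k2\log(1+D^2/\sigma^2).$$

Any extension of the predictor bounded by $B$ increases $\epsilon_{\rm F}$ by at most $4B^2\beta$. Finally, approximate that extension in mean square by a ReLU network clipped to $[-B,B]$. □
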